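# A short stability proof for model reference-based control of uncertain strict-feedback systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict-feedback (SF) systems in robotics and automation must often track a reference within shrinking error envelopes, despite uncertainties and input saturation. Shahna, Humaloja, and Mattila (2025) proposed a model reference-based control (MRBC) framework for this task. Their main theorem states that a cumulative error converges exponentially to a residual region. Its proof runs through six subsystem cases and two intermediate theorems, and it omits the derivative of the envelopes. This paper proves the theorem by summing two identities and integrating once. The controller is unchanged, and so are the hypotheses: the original gain conditions, and bounded lumped uncertainties and saturation excess along the closed-loop solution. The decay rate and the radius are those of the original final estimate. The transient coefficient contains an additional constant, which is zero for sufficiently slow envelopes and is shown to be unavoidable in general. The same identities show that the tracking errors stay away from the envelopes, so the radius is finite.

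## Nomenclature

| | |
|---|---|
| SS | Subsystem |
| HAE | Homogeneous adaptive estimator |
| HAC-BLF | Homogeneous adaptive controller with a barrier Lyapunov function (BLF) |
| $e_i,\ \bar e_i$ | Matching error and tracking error of the $i$th SS |
| $\Psi_i,\ \theta_i$ | Adaptive gains of the HAEs and HAC-BLFs |
| $o_i,\ \mu_i$ | Error envelope and its relative shrinking rate |
| $\Delta_u$ | Saturation excess |
| $s_+$ | $\max\{s,0\}$ |

## 1. Introduction

Recursive designs for SF systems typically arrange for the couplings between neighboring SSs to cancel in a Lyapunov function. This is the skew-symmetric structure of backstepping (Krstić, Kanellakopoulos, & Kokotović, 1995), which Koivumäki, Humaloja, Paunonen, Zhu, and Mattila (2022) expressed in modular form through stability connectors. To shape the transient as well, funnel control (Ilchmann, Ryan, & Sangwin, 2002) and prescribed performance control (Bechlioulis & Rovithakis, 2008) confine the error to a time-varying envelope. Similarly, logarithmic BLFs enforce constant bounds (Ren, Ge, Tee, & Lee, 2010; Tee, Ge, & Tay, 2009). However, a shrinking bound adds a positive term to the derivative of a BLF. Hence, Tee, Ren, and Ge (2011) included a time-varying gain in the controller to dominate it.

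The MRBC framework of Shahna, Humaloja, and Mattila (2025), also presented in Shahna (2025), combines connectors and BLFs with two families of adaptive gains. Equations and theorems of the journal version are cited here with the prefix S. The main result is Theorem S4.1, and the only earlier proof known to the present author is the original one, Eqs. (S28)–(S77). It treats the first, intermediate, and last SSs separately, once for the estimators and once for the controllers, and it integrates three differential inequalities. Two points remain open in that argument. The envelopes are differentiated as if they were constant, although the controller has no gain of the kind used by Tee et al. (2011). In addition, the radius involves the reciprocal of the distance to an envelope, which is not shown to be bounded.

This paper keeps the cancellations built into the original design and changes the point from which the adaptive gains are measured. Measuring such a gain from a constant is classical for adaptive laws with leakage (Ioannou & Sun, 1996), but it enlarges the residual region. Here the gain is measured from a *solution of its own unforced adaptive law*, which adds damping and leaves the region unchanged. Three results follow.

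(1) Under the original hypotheses, Theorem S4.1 is obtained from one differential inequality, with the rate and radius of (S76) and a corrected transient coefficient. The proof needs no SS cases, intermediate theorems, or cited lemmas. It places no restriction on the speed of the envelopes or on the initial adaptive gains.

(2) For bounded saturation excess, the same identities keep the tracking errors away from the envelopes.

(3) Examples show that the correction is necessary: (S76) is false in general with its printed transient coefficient.

Section 2 recalls the closed loop, Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The whole proof of the main estimate is Appendix A.

## 2. The MRBC framework for an uncertain SF system

### 2.1. Model problem

For $i=1,\dots,n$, the plant and the reference model are

$$
\dot x_i=g_ix_{i+1}+f_i+d_i+\Gamma_i,\qquad \dot{\hat x}_i=\hat x_{i+1}+f_i^*,\qquad x_{n+1}=\hat x_{n+1}=\alpha(u).
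\tag{1}
$$

The term $f_i$ is known, whereas the gain $g_i$, the uncertainty $d_i$, and the disturbance $\Gamma_i$ are not. The function $\alpha$ clips $u$ to $[u_{min},u_{max}]$. The lumped uncertainties and the saturation excess are

$$
d_i^*=d_i+(g_i-1)x_{i+1},\qquad \Delta_u=\alpha(u)-u.
$$

The errors are $e_i=x_i-\hat x_i$ and $\bar e_i=\hat x_i-x_{id}$, where $x_{1d}$ is the given reference and the other $x_{id}$ are defined below. The performance requirement is $|\bar e_i|<o_i$, with

$$
o_i(t)=(o_i^{shoot}-o_i^{bound})e^{-o_i^*t}+o_i^{bound},\qquad o_i^{shoot}>o_i^{bound}>0,\quad o_i^*>0.
$$

Let us abbreviate

$$
Q_i=o_i^2-\bar e_i^2,\quad p_i=\frac{\bar e_i}{Q_i},\quad b_i=\frac{\bar e_i^2}{Q_i},\quad L_i=\log\frac{o_i^2}{Q_i}=\log(1+b_i),\quad \mu_i=-\frac{\dot o_i}{o_i}.
$$

Note that $b_i=Q_ip_i^2\le o_i^2p_i^2$, that $0<\mu_i<o_i^*$, and that $\mu_i(t)\to0$ as $t\to\infty$.

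### 2.2. Error dynamics of HAEs and HAC-BLFs

With $e_0=p_0=0$, the control laws (S4), (S13), and (S14) read

$$
\begin{aligned}
f_i^*&=f_i+\xi_i\Psi_ie_i+\tfrac12\lambda_ie_i+e_{i-1},\\
\bar f_i&=-\tfrac12\gamma_i\bar e_i-\epsilon_i\theta_ip_i-Q_ip_{i-1},\\
x_{(i+1)d}&=\dot x_{id}+\bar f_i-f_i^*,\qquad u=x_{(n+1)d}.
\end{aligned}
\tag{2}
$$

These conventions give $e_{n+1}=0$ and $\bar e_{n+1}=\Delta_u$. Inserting (2) into (1) and appending the adaptive laws (S5) and (S15) yields, for every $i$,

$$
\dot e_i=e_{i+1}-e_{i-1}-\tfrac12\lambda_ie_i-\xi_i\Psi_ie_i+d_i^*+\Gamma_i,\qquad \dot\Psi_i=-\beta_i\Psi_i+\xi_ie_i^2,
\tag{3}
$$

$$
\dot{\bar e}_i=\bar e_{i+1}-Q_ip_{i-1}-\tfrac12\gamma_i\bar e_i-\epsilon_i\theta_ip_i,\qquad \dot\theta_i=-\kappa_i\theta_i+\epsilon_ip_i^2.
\tag{4}
$$

All gains $\lambda_i,\beta_i,\xi_i,\gamma_i,\kappa_i,\epsilon_i$ are positive.

A *solution* is a closed-loop trajectory on $[t_0,T)$, where $0\le t_0<T\le\infty$, along which $Q_i>0$ and the variables $e_i,\Psi_i,\bar e_i,\theta_i$ are locally absolutely continuous. Differential relations are understood almost everywhere. As in the original work, the estimates concern given solutions, and well-posedness of the recursion (2) is presupposed.

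**Assumption 2.1.** There is a constant $\alpha_{max}>0$ such that $|\Delta_u|\le\alpha_{max}$ along the solution. Positive numbers $\delta_i,\zeta_i,\upsilon_n$ are fixed such that $\lambda_i>\delta_i+\zeta_i$ and $\gamma_n>\upsilon_n$. For $i<n$, set $\upsilon_i=0$.

**Assumption 2.2.** The signals $d_i^*$ and $\Gamma_i$ are bounded along the solution.

**Remark 2.1.** Both assumptions come from Shahna et al. (2025). The first combines their Assumption 3.1 with the gain conditions attached to (S32) and (S63). The second is explicit in Assumption II.1 of their preprint, and it enters the journal version through the parameter $\ell_{ob}$. Since $d_i^*$ contains $(g_i-1)x_{i+1}$, it is a condition on the trajectory.

## 3. Stability of the MRBC framework

### 3.1. Exponential convergence

The cumulative error and the function (S23) are

$$
E=\sum_{i=1}^n\left(e_i^2+L_i\right),\qquad V_{all}=\frac12E+\frac12\sum_{i=1}^n\left(\Psi_i^2+\theta_i^2\right).
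$$

The original rate and offset are

$$
\rho_{all}=\min_i\{\lambda_i-\delta_i-\zeta_i,\ 2\beta_i,\ \gamma_i-\upsilon_i,\ 2\kappa_i\},
\tag{5}
$$

$$
\ell_{all}=\ell_{ob}+\bar\ell,\qquad \ell_{ob}=\sum_{i=1}^n\left(\frac{d_i^{*2}}{2\delta_i}+\frac{\Gamma_i^2}{2\zeta_i}\right),\qquad \bar\ell=\frac{\alpha_{max}^2}{2\upsilon_nQ_n}.
\tag{6}
$$

The offset varies with time, so a fixed radius must be expressed through an upper bound for it. Below, the *design data* are $n$, the gains, the envelopes, and the constants of Assumption 2.1.

**Theorem 3.1.** *There is a constant $c\ge0$, depending only on the design data, with the following property. For every solution satisfying Assumption 2.1, every $t\in[t_0,T)$, and every upper bound $\ell$ for $\ell_{all}$ on $[t_0,t]$,*

$$
E(t)\le\left(\sqrt{2V_{all}(t_0)}+c\right)^2e^{-\rho_{all}(t-t_0)}+\frac{2\ell}{\rho_{all}}.
\tag{7}
$$

*Moreover, $c=0$ whenever $2o_i^*\le\sigma$ for all $i$, where the constant $\sigma>0$ in (8) does not depend on the $o_i^*$.*

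**Proof.** Given in Appendix A.

The original work takes the offset to be a finite parameter. On that premise, Theorem 3.1 is the convergence claimed in Theorem S4.1, uniformly in $t_0$, and for $c=0$ it is exactly (S76). The next result shows that the premise holds.

**Theorem 3.2.** *Under Assumption 2.1, there is a constant $M$, depending only on the design data and $V_{all}(t_0)$, such that $L_i\le M$ and $|\theta_i|\le M$ on $[t_0,T)$. In particular, $Q_i\ge(o_i^{bound})^2e^{-M}$, so no tracking error approaches its envelope. If Assumption 2.2 also holds, then $\ell_{all}$ is bounded, and (7) holds on all of $[t_0,T)$ with $\ell=\sup\ell_{all}<\infty$.*

**Proof.** Given in Appendix B.

**Remark 3.1.** The original text gives more than one expression for the rate and for the radius. The rate (5) is the one derived in (S63) and listed in Table 2 of that paper. Its Section 3.4 and the last member of the rate formula in (S66) drop $\upsilon_n$. The radius in (7) is the one in (S76), in agreement with Theorems S2.1 and S3.1. The wording of Theorem S4.1 calls $\ell_{all}$ itself the radius. That reading follows from (7) if $\rho_{all}\ge2$, but it is false in general (Section 4.1).

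### 3.2. Parameter sensitivity analysis

The envelope speeds $o_i^*$ do not affect the rate. For a given $\ell$, they enter (7) only through $c$. The same is true of the gains $\epsilon_i$, and (8) shows that $c\to0$ as all $\epsilon_i\to\infty$. The gains $\xi_i$ do not appear in (7).

The proof also leaves a margin. If $T=\infty$ and $\ell_{all}\le\ell$ throughout, integrating (13) with the term $-\sigma$ retained shows that the region is entered in finite time:

$$
E(t)\le\frac{2\ell}{\rho_{all}}\quad\text{for}\quad t-t_0\ge\frac1{\rho_{all}}\log\left(1+\frac{\rho_{all}}{\sigma}\left(\sqrt{2V_{all}(t_0)}+c\right)^2\right).
$$

## 4. Validity of the constants

The following examples explain the form of (7) and are not used in the proofs. Unless stated otherwise, $t_0=0$, $g_i=1$, $f_i=d_i=\Gamma_i=0$, all gains equal $1$, $\delta_i=\zeta_i=1/4$, $\upsilon_n=1/2$, and the saturation limits are $\pm1$.

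### 4.1. Example 1: The offset itself is not a radius

Let $n=1$, $\beta_1=4$, $x_{1d}=0$, and $d_1=\Gamma_1=3/8$. The closed loop has the equilibrium

$$
x_1=1,\qquad \hat x_1=0,\qquad \Psi_1=\tfrac14,\qquad \theta_1=0,\qquad u=-\tfrac34.
$$

The input is not saturated, so every $\alpha_{max}>0$ is admissible. Here $E\equiv1$, whereas $\sup\ell_{all}\to9/16$ as $\alpha_{max}\to0$.

### 4.2. Example 2: The printed estimate (S76) fails

Let $n=1$, $x_{1d}=0$, $o_1=1+e^{-2t}$, $x_1(0)=\hat x_1(0)=1$, and $\Psi_1(0)=\theta_1(0)=0$. Then $e_1\equiv0$. By the estimate in Appendix B, the solution of (4) with $\Delta_u=0$ is global and $u=\bar f_1$ is bounded. Choose saturation limits that are never reached. Then $\sup\ell_{all}\to0$ as $\alpha_{max}\to0$, so (S76) would force $E(t)\le E(0)e^{-\rho_{all}t}$. However,

$$
\dot E(0)=(2\mu_1(0)-\gamma_1)\,b_1(0)=\tfrac13>0.
$$

### 4.3. Example 3: A multiplicative correction is not enough

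Let $n=2$, $o_1=1+e^{N^3(1-t)}$, and $o_2=N(1+e^{-t})$, with $N$ large. Solve (4) from zero initial values with $\Delta_u=\alpha_{max}=1$. As long as $t\le1$ and $|\bar e_1|,|\bar e_2|\le1$,

$$
|p_1|\le e^{-2N^3(1-t)},\qquad |p_2|\le\frac1{N^2-1},\qquad Q_2\le4N^2,\qquad 0\le\theta_i\le1.
$$

Thus $|\theta_ip_i|$ and $|Q_2p_1|$ have integrals $O(1/N)$, and variation of constants gives

$$
\bar e_1=4-(4+2t)e^{-t/2}+O(1/N),\qquad \bar e_2=2-2e^{-t/2}+O(1/N).
$$

Both leading terms lie in $[0,0.8]$ for $0\le t\le1$, so these estimates persist up to $t=1$ for large $N$. This trajectory occurs in the closed loop: take $x_1=\hat x_1=-t^2/2$, $x_2=\hat x_2=-t$, $\Psi_i=0$, and $x_{1d}=x_1-\bar e_1$. Then (2) gives $x_{2d}=x_2-\bar e_2$ and $u=-2$, so $\Delta_u=1$.

Now $V_{all}(0)=0$ and $\ell_{all}=O(N^{-2})$ on $[0,1]$, whereas

$$
E(1)\ge\tfrac14\bar e_1(1)^2\longrightarrow\tfrac14\left(4-6e^{-1/2}\right)^2>0.
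$$

Hence, for large $N$, no multiple of $V_{all}(t_0)$ can serve as the transient coefficient in (7).

## 5. Conclusion

This paper derived the exponential convergence of the MRBC framework from a single differential inequality, under the original gain conditions and boundedness hypotheses. The shrinking of the envelopes requires no change to the controller. Its early effect is absorbed by the adaptive gains, and its late effect by remainders that the usual estimates discard. The rate and radius of the original final estimate are retained, and its transient coefficient is corrected.

## Appendix A. Proof of Theorem 3.1

Write $\rho=\rho_{all}$ and $a=\alpha_{max}/(\sqrt{\upsilon_n}\,o_n^{shoot})$, so that $0<a\le\sqrt{2\bar\ell}$. Define

$$
\sigma=\inf_{s\ge0}\frac{\rho\,[s-\log(1+s)]+(a-\sqrt{\upsilon_ns})_+^2}{1+ns},\qquad
c_i=\sup_{t\ge0}\frac{e^{\kappa_it}\,o_i^2\,(2\mu_i-\sigma)_+}{2\epsilon_i},
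\tag{8}
$$

and $c=(\sum_ic_i^2)^{1/2}$. The first quotient is continuous and positive on $[0,\infty)$ and tends to $\rho/n$, so $\sigma>0$. Each $c_i$ is finite because $\mu_i\to0$, and $c_i=0$ if $2o_i^*\le\sigma$.

For any smooth functions $k_i(t)$, put $\phi_i=\theta_i-k_i$. Since $\dot L_i=2p_i\dot{\bar e}_i+2\mu_ib_i$, Eqs. (3) and (4) give the identities

$$
\frac{d}{dt}(e_i^2+\Psi_i^2)=2(e_ie_{i+1}-e_{i-1}e_i)-\lambda_ie_i^2-2\beta_i\Psi_i^2+2e_i(d_i^*+\Gamma_i),
\tag{9}
$$

$$
\begin{aligned}
\frac{d}{dt}(L_i+\phi_i^2)={}&2(p_i\bar e_{i+1}-p_{i-1}\bar e_i)-\gamma_ib_i-2\kappa_i\phi_i^2\\
&+2(\mu_ib_i-\epsilon_ik_ip_i^2)-2\phi_i(\dot k_i+\kappa_ik_i).
\end{aligned}
\tag{10}
$$

When summed over $i$, the first terms on the right telescope to $0$ and $2p_n\Delta_u$, respectively.

Choose $k_i=c_ie^{-\kappa_i(t-t_0)}$. Then $\dot k_i+\kappa_ik_i=0$. Also, (8), $t_0\ge0$, and $b_i\le o_i^2p_i^2$ give $2\epsilon_ik_ip_i^2\ge(2\mu_i-\sigma)b_i$. Hence the second line of (10) is at most $\sigma b_i$.

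Completing squares in the two forcing terms gives

$$
\begin{aligned}
2\sum_ie_i(d_i^*+\Gamma_i)&\le\sum_i(\delta_i+\zeta_i)e_i^2+2\ell_{ob},\\
2p_n\Delta_u\le2|p_n|\alpha_{max}&=\upsilon_nb_n+2\bar\ell-\left(\sqrt{2\bar\ell}-\sqrt{\upsilon_nb_n}\right)^2.
\end{aligned}
\tag{11}
$$

Let $W=E+\sum_i(\Psi_i^2+\phi_i^2)$. Summing (9) and (10), and using (11) and (5),

$$
\dot W\le-\rho W+2\ell_{all}+\sigma\sum_ib_i-\left[\rho\sum_i(b_i-L_i)+\left(\sqrt{2\bar\ell}-\sqrt{\upsilon_nb_n}\right)^2\right].
\tag{12}
$$

Put $s=\max_ib_i$. Each $b_i-L_i=b_i-\log(1+b_i)$ is nonnegative, and $\sqrt{2\bar\ell}-\sqrt{\upsilon_nb_n}\ge a-\sqrt{\upsilon_ns}$. By the definition of $\sigma$, the bracket in (12) is therefore at least $\sigma(1+ns)\ge\sigma+\sigma\sum_ib_i$. Thus

$$
\dot W\le-\rho W+2\ell_{all}-\sigma.
\tag{13}
$$

Dropping $-\sigma$ and integrating gives $W(t)\le W(t_0)e^{-\rho(t-t_0)}+2\ell/\rho$. Finally, $E\le W$, and the triangle inequality gives $\sqrt{W(t_0)}\le\sqrt{2V_{all}(t_0)}+c$. This proves (7). $\square$

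## Appendix B. Proof of Theorem 3.2

In (10), choose instead the constants $k_i=[\tfrac12+o_i^*(o_i^{shoot})^2]/\epsilon_i$. The second line of (10) is then at most $-p_i^2+\kappa_i\phi_i^2+\kappa_ik_i^2$. Since $2p_n\Delta_u-p_n^2\le\alpha_{max}^2$, the function $Z=\sum_i(L_i+\phi_i^2)$ satisfies

$$
\dot Z\le-rZ+D,\qquad r=\min_i\{\gamma_i,\kappa_i\},\qquad D=\alpha_{max}^2+\sum_i\kappa_ik_i^2.
$$

Hence $Z\le\max\{Z(t_0),D/r\}$, where $\sqrt{Z(t_0)}\le\sqrt{2V_{all}(t_0)}+(\sum_ik_i^2)^{1/2}$. This bounds $L_i$ and $|\theta_i|$ as claimed. The remaining assertions follow from $Q_i=o_i^2e^{-L_i}$ and (6). $\square$

**Remark B.1.** Like the original work, Assumption 2.1 takes $\alpha_{max}$ to be positive. If $\Delta_u\equiv0$, the rate and radius also hold with $\bar\ell=0$, with a different transient coefficient. Indeed, Theorem 3.2 gives $b_i\le e^ML_i$. Taking $k_i=0$ in (10) and in $Z$ then yields $\dot Z\le(-\rho_{all}+2e^M\sum_i\mu_i)Z$. Each $\mu_i$ is integrable, so $Z$ decays to zero at rate $\rho_{all}$. The sum of (9), with the first line of (11), handles the matching errors.

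## References

Bechlioulis, C. P., & Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control*, 53(9), 2090–2099.

Ilchmann, A., Ryan, E. P., & Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7, 471–493.

Ioannou, P. A., & Sun, J. (1996). *Robust adaptive control*. Prentice Hall.

Koivumäki, J., Humaloja, J.-P., Paunonen, L., Zhu, W.-H., & Mattila, J. (2022). Subsystem-based control with modularity for strict-feedback form nonlinear systems. *IEEE Transactions on Automatic Control*. Preprint arXiv:2109.03222.

Krstić, M., Kanellakopoulos, I., & Kokotović, P. V. (1995). *Nonlinear and adaptive control design*. Wiley.

Ren, B., Ge, S. S., Tee, K. P., & Lee, T. H. (2010). Adaptive neural control for output feedback nonlinear systems using a barrier Lyapunov function. *IEEE Transactions on Neural Networks*, 21(8), 1339–1345.

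Shahna, M. H. (2025). *Robust deep learning control with guaranteed performance for safe and reliable robotization in heavy-duty machinery*. Doctoral thesis, Tampere University. arXiv:2512.23505.

Shahna, M. H., Humaloja, J.-P., & Mattila, J. (2025). Model reference-based control with guaranteed predefined performance for uncertain strict-feedback systems. *Control Engineering Practice*, 164, 106516. Preprint arXiv:2502.03263.

Tee, K. P., Ge, S. S., & Tay, E. H. (2009). Barrier Lyapunov functions for the control of output-constrained nonlinear systems. *Automatica*, 45(4), 918–927.

Tee, K. P., Ren, B., & Ge, S. S. (2011). Control of nonlinear systems with time-varying output constraints. *Automatica*, 47(11), 2511–2516.
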